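# High-Multiplicity Grain Mixing with $n$ Bins is as Hard as Standard-Form Integer Programming in $\Theta(n^2)$ Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In the grain mixing problem, each truck is loaded from at most two of $n$ bins and is paid according to the protein content of its load. Noor, Yaw, Zhu, and Sheppard showed that the problem is NP-Complete when elevators have capacities. We determine how its difficulty grows with $n$.

Fix any non-convex piecewise-linear price schedule. Allow one uncapacitated elevator, no mixing or delivery costs, and identical trucks whose number is written in binary. We prove that this problem is equivalent, under polynomial-time reductions, to standard-form integer programming in $\Theta(n^2)$ variables. Up to polynomial factors, it cannot be solved in time $2^{o(n^2)}$ unless FPT = W[1], while a recent algorithm of Luo solves it in time $2^{O(n^2)}$. If the trucks are listed individually, the Satisfiability Hypothesis still excludes time $2^{O(n^{2-\delta})}$ for every $\delta>0$. For a fixed convex schedule, time $2^{O(n\log n)}$ suffices.

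## 1 Introduction

An elevator pays more for a load of wheat once its protein content reaches the next price grade. A farmer can therefore gain by combining grain from two bins in one truck. Choosing the bin pairs and the mixing ratios is the grain mixing problem of Noor and Sheppard (2021).

Noor et al. (2021) gave two reductions to this problem from 3-dimensional matching (3-DM). Both use many elevators, infinite mixing costs, and elevator capacities, the last of which the authors note are absent from the original problem. Both turn an instance with $3\alpha$ elements into $2\alpha$ bins. Since 3-DM can be solved in time $2^{O(\alpha)}$, they cannot give a lower bound whose exponent is more than linear in the number $n$ of bins.

In this paper, we show that the exponent is quadratic when the number of trucks is written in binary, assuming FPT $\ne$ W[1]. The main step encodes any system $Ax=b$ in $d$ nonnegative integer variables by $6\lceil\sqrt d\,\rceil+4$ bins. The construction has one uncapacitated elevator, identical trucks, and no costs. It works for every fixed non-convex piecewise-linear price schedule, including the three-row table that Noor et al. (2021) use as an illustration. A reduction in the other direction shows that the lower bound cannot be improved while the numbers of price grades and truck sizes stay bounded.

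We also treat the input format of Noor et al. (2021), in which the trucks are listed individually. There we encode a 3-DM instance with $m$ triples by $O(\sqrt{m\log m})$ bins and $O(m\log m)$ trucks. All of our lower bounds concern exact optimization and use numbers with polynomially many digits.

## 2 Background

Computational work on wheat blending includes the evolutionary methods of Li et al. (2014), Noor and Sheppard (2021), and Noor et al. (2022). The closest complexity result is that of Noor et al. (2021). Their second reduction chooses protein contents so that a pair of bins can be recognized from its average. We also store information in protein contents, but we use a fixed price schedule, and our proofs do not depend on theirs.

With a constant price, grain mixing contains bin packing with splittable items and at most two parts per container. Chung et al. (2006) proved that problem strongly NP-Hard, so NP-Hardness without elevator capacities already follows from their work. They also showed that the pairs used by a packing may be taken to form a forest. Their argument extends to convex prices. Our construction shows that it fails for all other schedules.

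De Loera and Onn (2006) represent every bounded integer program by a three-way table with prescribed line sums. The size of their table depends on the lengths of the coefficients. We use two-way tables with ordinary and weighted line sums, whose size depends only on the number of variables. Lower bounds with quadratic exponents have been obtained for some graph problems by compressing a sparse instance of size $m$ to a parameter of size $O(\sqrt m)$ (Agrawal et al., 2017; Kowalik and Socała, 2018).

Those graph bounds assume the Exponential Time Hypothesis, a refutation of which has been announced (OpenAI, 2026). We do not use it. We assume either FPT $\ne$ W[1] or the *Satisfiability Hypothesis* (Stearns and Hunt, 1990; see also MIT Hardness Group et al., 2026). The latter says that for no $\delta>0$ can satisfiability of CNF formulas of length $m$ be decided in time $O(2^{m^{1-\delta}})$.

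Up to a polynomial in the input length, integer programs with $d$ variables can be solved in time $d^{O(d)}$ (Kannan, 1987) and in randomized time $(\log 2d)^{O(d)}$ (Reis and Rothvoss, 2023). A recent preprint gives deterministic time $2^{O(d)}$ (Luo, 2026, Theorem 1.1). Luo notes that this is optimal unless FPT = W[1] when the number of inequalities is unrestricted. We need that lower bound with only $O(d)$ inequalities, and we prove it in Lemma 4.

## 3 Grain Mixing Problem

### 3.1 A Simple Example

Take the prices of Noor et al. (2021): 3, 4, and 6 dollars per bushel for protein ranges $[10,11)$, $[11,12)$, and $[12,13)$. Suppose there are four trucks of 100 bushels and the four bins of Table 1.

| | 130 bushels at 12.1% | 70 bushels at 12.4% |
|---|---|---|
| **130 bushels at 11.9%** | 50 + 50 | 80 + 20 |
| **70 bushels at 11.6%** | 20 + 80 | 50 + 50 |

*Table 1: Bushels from the row bin and the column bin in a full load of exactly 12% protein.*

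The 400 bushels average exactly 12% protein. To earn 2400 dollars, every truck must be full and have exactly 12% protein, so it must carry one of the loads in the table. The only way to write 130 as a sum of 50s and 80s is $50+80$. The only way to write 70 as a sum of 20s and 50s is $20+50$. Hence the optimal plan sends one truck to each of the four pairs.

In this example, the amount in a single bin determines the truck counts for all pairs containing that bin. Our reduction uses this effect to make each bin enforce a whole system of equations on those counts.

### 3.2 Problem Definition

All data are rational and written in binary. A *grade* is a closed interval of protein contents together with a nonnegative affine price on it. A *price schedule* is a finite list of grades whose union is an interval. The unit price $f(p)$ is the highest price among the grades containing $p$. Increasing step tables such as the one above are schedules.

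The Grain Mixing (GM) problem has the following input:

- $n$ bins, each with an amount of grain and a protein content.
- $h$ truck capacities, with the number of trucks of each capacity.
- A set of elevators, each with a price schedule and possibly a capacity. The total number of grades is $g$.
- A nonnegative, possibly infinite, mixing and delivery cost per truck, depending on its bins and its elevator.
- A target profit.

A *plan* assigns to each truck that it uses one or two bins, an amount from each, and an elevator. A load of quantity $q$ and average protein $p$ earns $qf(p)$, where $f$ is that elevator's schedule. The question is whether there is a plan such that:

1. All bin amounts, truck capacities, and elevator capacities are respected.
2. The earnings minus the costs reach the target.

For a fixed schedule $f$, let $\mathrm{GM}(f)$ be the special case with one uncapacitated elevator paying $f$, trucks of capacity one, and no costs. An instance consists only of $n$ amounts, $n$ protein contents, the number $T$ of trucks, and the target.

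We write $|I|$ for the input length. As usual in parameterized complexity, little-$o$ is effective: $\psi(d)=o(d)$ means that $\psi(d)\le d/r$ for all $d\ge d_0(r)$, where $d_0$ is computable.

## 4 Complexity Proofs

The reduction starts from integer programming and passes through two intermediate problems. Below, $\mathbf 1$ is the all-ones vector and $\|\cdot\|_1$ is the sum of the absolute values of the entries.

**Definition 1 (IP).** Given an integer matrix $A$ with $d$ columns and an integer vector $b$, decide whether $Ax=b$ has a solution $x\in\mathbb Z_{\ge0}^d$.

**Definition 2 (Rank-one system).** The input consists of matrices $G\in\mathbb Z^{a\times k}$ and $H\in\mathbb Z^{b\times k'}$, whose first $k$ and $k'$ rows respectively form identity matrices, and distinct matrices $L\le U$ in $\mathbb Z^{a\times b}$. A solution is a matrix $Y\in\mathbb Z^{k\times k'}$ with $L\le GYH^\top\le U$ entrywise.

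**Definition 3 (Table problem).** The input consists of a matrix $Z^0\in\mathbb Z^{a\times b}$ with entry sum $T\ge1$ and vectors $u\in\mathbb Z_{\ge0}^a$ and $v\in\mathbb Z_{\ge0}^b$. A solution is a nonnegative integer matrix $Z$ such that $W=Z-Z^0$ satisfies
$$W\mathbf 1=Wv=0,\qquad W^\top\mathbf 1=W^\top u=0.$$

**Theorem 1.**

*(a) For every fixed non-convex schedule $f$, IP with $d$ variables reduces in polynomial time to $\mathrm{GM}(f)$ with $6\lceil\sqrt d\,\rceil+4$ bins.*

*(b) GM reduces in polynomial time to IP with $O(n^2gh)$ variables.*

**Theorem 2.** *With Luo's algorithm, GM can be solved in time $2^{O(n^2gh)}|I|^{O(1)}$. Moreover, for every fixed schedule $f$:*

*(a) If $f$ is not convex, then $\mathrm{GM}(f)$ cannot be solved in time $2^{o(n^2)}|I|^{O(1)}$ unless FPT = W[1].*

*(b) If $f$ is convex, then $\mathrm{GM}(f)$ can be solved in time $2^{O(n\log n)}|I|^{O(1)}$.*

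**Theorem 3.** *Fix a non-convex schedule $f$. A 3-DM instance with $m$ triples, or a CNF formula with $m$ literal occurrences, reduces in polynomial time to $\mathrm{GM}(f)$ with $O(\sqrt{m\log m})$ bins and $O(m\log m)$ trucks. Consequently, $\mathrm{GM}(f)$ is NP-Complete even with individually listed trucks. Under the Satisfiability Hypothesis, that version cannot be solved in time $2^{O(n^{2-\delta})}|I|^{O(1)}$ for any $\delta>0$.*

We first find a protein level that plays the role of 12% in the example.

**Lemma 1.** *If $f$ is not convex, there are rationals $t,\lambda$ and $\kappa,\rho>0$ such that $\rho(|\lambda|+\kappa)\le f(t)$ and*
$$f(p)\le f(t)+\lambda(p-t)-\kappa|p-t|\qquad\text{whenever }|p-t|\le\rho. \tag{1}$$

**Proof.** The function $f$ is upper semicontinuous and piecewise affine, with rational breakpoints. At an interior breakpoint, let $\lambda_-$ be the slope on the left if $f$ is left-continuous there, and $+\infty$ otherwise. Let $\lambda_+$ be the slope on the right if $f$ is right-continuous there, and $-\infty$ otherwise.

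If $\lambda_-\le\lambda_+$ at every interior breakpoint, then $f$ is convex. So some breakpoint $t$ admits rationals with $\lambda_+<\lambda-\kappa<\lambda+\kappa<\lambda_-$. This gives (1) for small $\rho$. Since $0\le f(t-\rho)+f(t+\rho)\le2f(t)-2\kappa\rho$, we have $f(t)>0$. Decreasing $\rho$ gives the remaining inequality. ∎

The next lemma is the central step.

**Lemma 2.** *For every fixed non-convex $f$, an $a\times b$ table problem with entry sum $T$ reduces in polynomial time to $\mathrm{GM}(f)$ with $n=a+b$ bins and $T$ trucks.*

**Proof.** Take $t,\lambda,\kappa,\rho$ from Lemma 1 and build the following instance.

1. Set
$$M=\max\{2\|Z^0\|_1,\|u\|_\infty,\|v\|_\infty\},\quad C=2+\frac{4|\lambda|}{\kappa},\quad \epsilon=\frac1{10CnM^3},\quad \eta=\epsilon^2M^3.$$
Note that $Cn\eta=\epsilon/10$.
2. Set $r_i=1+\epsilon u_i$ and $s_j=1+\epsilon v_j$. These numbers lie in $[1,2]$.
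3. For each row $i$, create a *low bin* with protein $t-\rho/r_i$ and amount $\eta+\sum_jZ^0_{ij}\,r_i/(r_i+s_j)$.
4. For each column $j$, create a *high bin* with protein $t+\rho/s_j$ and amount $\eta+\sum_iZ^0_{ij}\,s_j/(r_i+s_j)$.
5. Provide $T$ trucks and set the target to $Tf(t)$.

If some amount is negative, the If part below shows that the table problem has no solution. In that case we set all amounts to zero, which gives a no-instance.

The *exact load* for $(i,j)$ takes $r_i/(r_i+s_j)$ from low bin $i$ and $s_j/(r_i+s_j)$ from high bin $j$. It has quantity one and protein $t$. For $w\in\mathbb Z^b$, put
$$\phi_i(w)=\sum_jw_j\frac{r_i}{r_i+s_j}.$$
We claim that, whenever $\|w\|_1\le M$,
$$|\phi_i(w)|\le\eta\ \text{ if }w\cdot\mathbf 1=w\cdot v=0,\qquad |\phi_i(w)|>\epsilon/10\ \text{ otherwise.} \tag{2}$$
With $c=r_i+1$, we have the identity
$$\phi_i(w)=\frac{r_i}{c}(w\cdot\mathbf 1)-\frac{\epsilon r_i}{c^2}(w\cdot v)+\sum_j\frac{\epsilon^2r_iv_j^2w_j}{c^2(c+\epsilon v_j)}.$$
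Here $r_i/c\ge1/2$ and $2/9\le r_i/c^2\le1/4$. The last sum has absolute value at most $\epsilon^2M^3=\eta\le\epsilon/10$, which proves the first half of (2). If $w\cdot\mathbf 1\ne0$, then $|\phi_i(w)|\ge1/2-\epsilon M^2/4-\eta>\epsilon/10$. If $w\cdot\mathbf 1=0$ and $w\cdot v\ne0$, then $|\phi_i(w)|\ge2\epsilon/9-\eta>\epsilon/10$. This proves (2), and the symmetric statement holds for high bins and $u$.

Every nonnegative integer matrix $Z$ with entry sum $T$ satisfies $\|Z-Z^0\|_1\le M$. Thus (2) applies to each row $W_i$ of $W=Z-Z^0$, and its symmetric form applies to each column.

**If part:** *If the table problem has a solution $Z$, then some plan reaches the target.*

Send $Z_{ij}$ exact loads for each pair $(i,j)$. This uses $T$ trucks and earns $Tf(t)$. The quantity drawn from low bin $i$, minus its amount, is $\phi_i(W_i)-\eta$. This is at most zero by (2). The high bins are symmetric.

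**Only If part:** *If a plan reaches the target, then its numbers of trucks on the low–high pairs solve the table problem.*

Define the *surplus* of a quantity $q$ of grain with protein $p$ to be $q(p-t)/\rho$. Surplus is additive. A unit of grain from any bin has surplus of absolute value between $1/2$ and $1$.

Let truck $\tau$ have quantity $q_\tau$ and surplus $\sigma_\tau$, both zero if it is unused. Put
$$D=\sum_\tau(1-q_\tau),\qquad S=\sum_\tau|\sigma_\tau|.$$
The bins hold $T+n\eta$ in total, so $D+n\eta$ is left unsold. In the total surplus of the bins, the terms involving $Z^0$ cancel, leaving at most $n\eta$ in absolute value. Hence $|\sum_\tau\sigma_\tau|\le D+2n\eta$.

By (1), truck $\tau$ earns at most $q_\tau f(t)+\rho\lambda\sigma_\tau-\rho\kappa|\sigma_\tau|$. Since the plan earns at least $Tf(t)$,
$$f(t)D+\rho\kappa S\le\rho|\lambda|(D+2n\eta).$$
Using $f(t)-\rho|\lambda|\ge\rho\kappa$, we obtain
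$$D+S\le\Delta:=\frac{2|\lambda|n\eta}{\kappa}<\frac12. \tag{3}$$

Let $\delta_\tau=1-q_\tau+|\sigma_\tau|$, so that $\sum_\tau\delta_\tau\le\Delta$. A truck that does not carry both low and high grain has $|\sigma_\tau|\ge q_\tau/2$, and hence $\delta_\tau\ge1/2$. This contradicts (3), so every truck uses one low and one high bin. Let $Z_{ij}$ count the trucks on the pair $(i,j)$. Then $Z$ has entry sum $T$.

If such a truck takes $x$ from the low bin and $y$ from the high bin, then $x+y=q_\tau$ and $y/s_j-x/r_i=\sigma_\tau$. Therefore
$$x=\frac{r_i(q_\tau-s_j\sigma_\tau)}{r_i+s_j},\qquad y=\frac{s_j(q_\tau+r_i\sigma_\tau)}{r_i+s_j}.$$
Since $r_is_j\le r_i+s_j$, each of these differs from its value in the exact load by at most $\delta_\tau$.

The quantity drawn from low bin $i$ is thus within $\Delta$ of $\phi_i(Z_i)$. It is also within $D+n\eta\le\Delta+n\eta$ of the bin's amount, which is $\phi_i(Z^0_i)+\eta$. It follows that
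$$|\phi_i(W_i)|\le2\Delta+(n+1)\eta\le Cn\eta=\epsilon/10.$$
By (2), $W_i\cdot\mathbf 1=W_i\cdot v=0$. The high bins give the column equations in the same way. ∎

We next use the classical aggregation of equations (see Bradley, 1971). On the integer points of a box, a system of integer equations is equivalent to a single equation. To obtain it, choose an integer $B$ larger than every absolute residual on the box, multiply the $i$th equation by $B^i$, and add. If the sum holds, then the first nonzero residual would have to be divisible by $B$, which is impossible.

**Lemma 3.** *A rank-one system reduces in polynomial time to a $2a\times2b$ table problem with $T=2\|U-L\|_1$.*

**Proof.** Put
$$\hat G=\begin{pmatrix}G\\-G\end{pmatrix},\qquad \hat H=\begin{pmatrix}H\\-H\end{pmatrix},\qquad Z^0=\begin{pmatrix}-L&U\\U&-L\end{pmatrix}.$$
An integer vector $w$ lies in the lattice $\Lambda_H=\hat H\mathbb Z^{k'}$ exactly when $w=\hat H(w_1,\dots,w_{k'})^\top$. Aggregate these homogeneous equations on the box $\|w\|_\infty\le2\|Z^0\|_1$. Add a multiple of $\mathbf 1$ to the resulting coefficient vector to obtain a nonnegative vector $v$.

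Every vector of $\Lambda_H$ has sum zero. Hence an integer vector $w$ in the box lies in $\Lambda_H$ if and only if $w\cdot\mathbf 1=w\cdot v=0$. Define $\Lambda_G$ and $u$ in the same way. If $Z\ge0$ has entry sum $T$, then all rows and columns of $Z-Z^0$ lie in the respective boxes. Finally, for $X=GYH^\top$,
$$Z^0+\hat GY\hat H^\top=\begin{pmatrix}X-L&U-X\\U-X&X-L\end{pmatrix}. \tag{4}$$

**If part:** Let $Y$ solve the rank-one system, and let $Z$ be the matrix (4). It is nonnegative and has entry sum $T$. The rows of $Z-Z^0$ lie in $\Lambda_H$ and its columns lie in $\Lambda_G$. Thus $Z$ solves the table problem.

**Only If part:** Let $Z$ solve the table problem. The rows of $W=Z-Z^0$ lie in $\Lambda_H$, so $W=W'\hat H^\top$, where $W'$ consists of the first $k'$ columns of $W$. These columns lie in $\Lambda_G$, so $W'=\hat GY$ for an integer matrix $Y$. By (4) and $Z\ge0$, this $Y$ solves the rank-one system. ∎

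**Proof of Theorem 1(a).** Suppose $Ax=b$ has $m$ equations and entries of absolute value at most $\mu\ge1$. If it has a nonnegative integer solution, it has one with entries at most $R=d(m\mu)^{2m+1}$ (Papadimitriou, 1981). Aggregate the system on the box $[0,R]^d$.

Let $k=\lceil\sqrt d\,\rceil$. After adding variables with coefficient zero, the problem reads
$$\sum_{i,j=1}^k\alpha_{ij}Y_{ij}=\beta,\qquad 0\le Y_{ij}\le R.$$
Give $Y$ one more column, which will hold the contribution of each row to this sum. Let $G$ consist of the $k$ unit vectors and the row $\mathbf 1^\top$. Let $H$ consist of the $k+1$ unit vectors and the $k$ rows $\gamma_i=(\alpha_{i1},\dots,\alpha_{ik},-1)$. Impose
$$0\le Y_{ij}\le R\quad(j\le k),\qquad e_i^\top Y\gamma_i^\top=0\quad(i\le k),\qquad \mathbf 1^\top Ye_{k+1}=\beta.$$
Each condition bounds one entry of $GYH^\top$, and together they express the aggregated problem.

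Give every other entry the bounds $\pm kR(1+\|\alpha\|_1)^2$, which the conditions above already imply. This is a rank-one system with $a=k+1$ and $b=2k+1$. Lemmas 3 and 2 produce an equivalent instance with $2(a+b)=6k+4$ bins. ∎

**Proof of Theorem 1(b).** A *type* specifies one or two bins, a truck capacity, and a grade of an elevator. Omit the types of infinite cost. At most $n^2gh$ types remain.

Consider a type with protein contents $p,p'$, truck capacity $q$, cost $c$, and price $\alpha+\beta\pi$ for protein $\pi\in[t^-,t^+]$. Introduce an integer $z\ge0$ for its number of trucks and reals $x,y\ge0$ for the total amounts drawn. For a single bin, take $y=0$. Require
$$x+y\le qz,\qquad t^-(x+y)\le px+p'y\le t^+(x+y),$$
and credit the type with profit $\alpha(x+y)+\beta(px+p'y)-cz$. The limits on bins, trucks, and elevators are linear in these variables, as is the target.

A plan reaching the target gives a solution by adding up the loads of each type. A solution gives such a plan by dividing $x$ and $y$ equally among the $z$ trucks, since the price paid is at least the price credited.

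After clearing denominators, we have a system $Az+Bx\le b$ with $O(n^2gh)$ variables and inequalities, where $x$ now collects all $\nu$ real variables. It remains to make $x$ integral. Let $\mu\ge1$ be an integer bounding the absolute entries of $B$, and put $\Gamma=(\nu+1)!\,\mu^{\nu+1}$. For an integer vector $z$, the linear program
$$\min\{\xi:\ Bx-\xi\mathbf 1\le b-Az,\ x\ge0,\ \xi\ge0\}$$
attains its optimum at a vertex. By Cramer's rule, the optimum is zero or at least $1/\Gamma$. With $Q=2\Gamma\nu\mu$, consider
$$QAz+Bx'\le Qb+\nu\mu\mathbf 1,\qquad z,x'\text{ nonnegative and integral}. \tag{5}$$
A solution $(z,x)$ of the mixed system gives a solution $(z,\lfloor Qx\rfloor)$ of (5). A solution of (5) shows that the optimum above is at most $1/(2\Gamma)$, and therefore zero. Adding slack variables to (5) completes the reduction. ∎

For Theorem 2 we need a lower bound for IP in standard form, where every inequality costs a variable. We store an adjacency matrix in one integer and read its bits by repeated division. The last step is the standard passage from subexponential time to fixed-parameter tractability (see Flum and Grohe, 2004).

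**Lemma 4.** *IP cannot be solved in time $2^{o(d)}|I|^{O(1)}$ unless FPT = W[1].*

**Proof.** We reduce from $k$-Clique, which is W[1]-complete (Downey and Fellows, 1995). Let the vertices be $0,\dots,N-1$, where $N=2^\ell\ge k\ge2$. Let $E=\sum2^{aN+b}$, summed over ordered pairs $(a,b)$ of adjacent vertices, and let $\Omega=2^{N^2}$.

Represent each of the $k$ chosen vertices by $\ell$ variables in $\{0,1\}$. The bits of two chosen vertices form an address $\beta_{2\ell-1}\dots\beta_0$ of a bit of $E$. For each such pair, introduce nonnegative integer variables with $w_{2\ell}=E$, $w_0=1$, and, for $0\le s<2\ell$,
$$w_{s+1}=2^{2^s}y_s+x_s,\qquad x_s\le2^{2^s}-1,\qquad |w_s-x_s|\le\Omega\beta_s,\qquad |w_s-y_s|\le\Omega(1-\beta_s).$$
Thus $w_s$ is the lower or upper half of the $2^{s+1}$-bit number $w_{s+1}$, as selected by $\beta_s$. By induction, $w_0$ is the addressed bit of $E$. The graph has no loops, so the system is feasible exactly when there is a $k$-clique.

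The system has length $N^{O(1)}$. Including slack variables, it has $d$ variables with $\ell\le d\le ck^2\ell$, for an absolute constant $c$.

Suppose IP can be solved in time $2^{\psi(d)}|I|^{O(1)}$ with $\psi(d)=o(d)$. If $d\ge d_0(k^2)$, then $\psi(d)\le c\ell$, and the time is polynomial in $N$ with degree independent of $k$. Otherwise $N<2^{d_0(k^2)}$, and exhaustive search takes time bounded by a computable function of $k$. Hence $k$-Clique is in FPT. ∎

**Proof of Theorem 2.** The first assertion follows from Theorem 1(b) and Luo (2026, Theorem 1.1). Part (a) follows from Theorem 1(a) and Lemma 4, because the reduction has $d\le n^2\le256d$.

For part (b), we adapt the cycle argument of Chung et al. (2006). Join a bin to a truck when the truck draws a positive amount from it. Among plans reaching the target, choose one with the fewest edges.

Suppose this bipartite graph has a cycle. Add $\theta$ and $-\theta$ alternately to the amounts on its edges. Bin totals and truck quantities do not change, and the protein content of each truck is affine in $\theta$. The profit is therefore convex on the bounded interval of feasible $\theta$. One endpoint is at least as profitable and has fewer edges, a contradiction.

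The graph is thus a forest, so at most $n-1$ trucks use two bins. Try all $n^{O(n)}$ sets of at most $n-1$ bin pairs. For each set, restrict the program of Theorem 1(b) to these pairs and to single bins. It has $O(n)$ variables, and Kannan's algorithm solves it in time $n^{O(n)}|I|^{O(1)}$. ∎

**Proof of Theorem 3.** By Lemmas 2 and 3, it suffices to construct an equivalent rank-one system with $a,b=O(\sqrt{m\log m})$ and all entries of $U-L$ bounded by a constant.

*Step 1: A sparse system.* We write the input using $O(m)$ variables in $\{0,1\}$ and $O(m)$ constraints. Each constraint bounds a signed sum of at most three variables, with bounds in $[-3,3]$. Each variable occurs in at most three constraints.

- For 3-DM, we may assume that every element lies in a triple. Use one variable per triple. For an element whose triples have variables $x_1,\dots,x_s$, introduce new variables with $y_1=x_1$, $y_i=y_{i-1}+x_i$, and $y_s=1$.
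- For a CNF formula, use one variable per occurrence and equate consecutive occurrences of the same variable. For a clause with literals $l_1,\dots,l_s$, each of the form $x$ or $1-x$, introduce new variables with $y_1\le l_1$, $y_i\le y_{i-1}+l_i$, and $y_s=1$.

*Step 2: Two arrays.* Divide each row of a $k\times k$ array into *slots* of four consecutive cells. Choose $k=2^\ell=O(\sqrt m)$, with $\ell\ge2$, so that the number of slots is at least the number of variables and at least the number of constraints.

In a first array, give each variable a slot and require its four cells to be equal. In a last array, give each constraint a slot. Choose a permutation $\pi$ of the cells that, for every occurrence of a variable in a constraint, sends a separate cell of the variable's slot into the constraint's slot. Write each constraint on those cells of the last array. It remains to force the last array to be the first array permuted by $\pi$.

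*Step 3: Factoring $\pi$.* Index the rows and the columns by $\{0,1\}^\ell$. Call two indices *adjacent* if they are equal, differ only in the first bit, or differ by one cyclic shift. A *horizontal step* is a permutation of the cells that keeps each cell in its row and moves it to an adjacent column. A *vertical step* is defined symmetrically.

Every permutation of $\{0,1\}^{2\ell}$ is a product of $4\ell-1$ permutations that change only coordinate $1,2,\dots,2\ell,\dots,2,1$, respectively (Beneš, 1965). The factors can be found in time polynomial in $k$. Take the first $\ell$ coordinates to be the column index.

A factor changing bit $s$ of an index consists of $s-1$ shifts, a step changing only the first bit, and $s-1$ reverse shifts. Between consecutive factors acting on the same index, all but one of the shifts cancel. Hence $\pi$ is a product of at most $4\ell$ horizontal steps, then at most $4\ell$ vertical steps, then at most $4\ell$ horizontal steps.

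*Step 4: The layout.* Let $K=O(\sqrt\ell)$ be the least positive odd integer with $K(K-1)\ge4\ell$. Let $Y$ be a 0/1 matrix made of $(3K-2)\times(3K-2)$ blocks of size $k\times k$. Place three $K\times K$ squares of blocks along its diagonal, with consecutive squares sharing a corner block.

Traverse the first and third squares row by row, and the second column by column, reversing direction after each row or column. Since $K$ is odd, each traversal runs from the top left corner to the bottom right corner. Together they form a simple path. Its three parts contain $K(K-1)$ horizontal, vertical, and horizontal moves, respectively.

Assign the steps of $\pi$, in order, to these moves, and assign the identity to all remaining moves. For every move, require each cell of the current block to equal its image in the next block. Put the two arrays of Step 2 at the ends of the path, and set the blocks off the path to zero.

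**If part:** A solution of the sparse system fills the first array, with unused slots set to zero. Copying it along the path satisfies all the equalities and the constraints in the last array.

**Only If part:** In any solution $Y$, the first array assigns a single value to each variable. The last array is its image under $\pi$, so this assignment satisfies the sparse system.

Finally, we write these conditions as a rank-one system. Index the columns of $Y$ by $(j,w)$, where $j$ is a block column and $w\in\{0,1\}^\ell$. Let $G=H$ have the following rows:

- The unit vectors.
- The differences $e_{(j,w)}-e_{(j+1,w')}$ for adjacent $w,w'$.
- All vectors with entries in $\{0,\pm1\}$ supported on the four columns of a slot.

There are $O(Kk)=O(\sqrt{m\log m})$ such rows. Each of our conditions applies one of them to a single row or column of $Y$, so it bounds one entry of $GYH^\top$. Every row of $H$ has $\ell_1$-norm at most four, so all other entries can be given the redundant bounds $\pm16$. Lemma 3 then gives $T=O(K^2k^2)=O(m\log m)$.

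Membership in NP follows from Theorem 1(b). For $0<\delta<2$, time $2^{O(n^{2-\delta})}|I|^{O(1)}$ would decide CNF satisfiability in time $2^{O((m\log m)^{1-\delta/2})}$ times a polynomial, contrary to the Satisfiability Hypothesis. ∎

## 5 Conclusion

In this paper, we showed that grain mixing with a fixed non-convex schedule and a binary number of identical trucks is equivalent to standard-form integer programming in $\Theta(n^2)$ variables. Assuming FPT $\ne$ W[1], the exponent $n^2$ obtained from Luo's algorithm is therefore optimal. Adding costs or elevator capacities does not increase it, provided the numbers of grades and truck sizes remain bounded.

For individually listed trucks, our conclusion is slightly weaker: the Satisfiability Hypothesis excludes every exponent $n^{2-\delta}$. We do not know whether the factor $\sqrt{\log m}$ in Theorem 3 can be removed, or whether the quadratic exponent persists when all numbers have only $O(\log n)$ digits.
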